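\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}

\title{Stitching Random Mini-Batches: The Optimal Budget--Tightness\\ Rate for Optimal Transport Bounds on the Flat Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How tightly can the Optimal Transport (OT) cost between two datasets of $nk$ points be bounded by solving $B$ mini-batch problems of size $n$? We determine the optimal rate for batches formed independently of the data, uniform samples on the flat torus of dimension $d\ge3$, and cost exponents $1\le p<d$. For $Ck\log(2n)\le B\le k^2$, the best upper bound that these problems can certify exceeds the exact cost, in expectation, by a factor of order $(k^2/B)^{p/d}$. The rate is attained by keeping only the matched pairs of each mini-batch and re-optimizing over them. Optimal coupling of whole mini-batches remains at the factor $k^{p/d}$ unless $k$ is exponential in $n$. We also construct metric datasets on which even exponentially many random mini-batch solutions certify no positive lower bound, and no upper bound appreciably better than naive averaging.
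\end{abstract}

\section{Introduction}

When an Optimal Transport (OT) problem is too large to solve, it is common to cut each dataset into $k$ mini-batches of size $n$ and average the values of $k$ small problems. The average is an upper bound on the true cost. \citet{alvarez} placed it in a family of bounds indexed by couplings between mini-batches. The best member, the batch-hierarchical bound (\textsc{bhot}), requires all $k^2$ mini-batch problems, and they gave several ways to approach it with a smaller budget $B$. They concluded by asking whether another family built from sub-problem solutions could achieve a better, or even Pareto-optimal, trade-off between budget and tightness.

In this work we answer that question, up to constant factors, for data-independent batches in the standard model of random matching. Both datasets are uniform samples on the flat torus of dimension $d\ge3$, and the cost is the $p$-th power of the distance, with $1\le p<d$. We first show that no bound certified by $B$ such problems comes, in expectation, within a factor smaller than order $(k^2/B)^{p/d}$ of the exact cost. Bounds that couple whole batches are far from this limit. Their factor is at least of order $k^{p/d}$ at every budget, as long as $\log k\le n/8$.

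Our main result is that the limit is attained for $Ck\log(2n)\le B\le k^2$. The method runs ordinary mini-batch OT for $r=B/k$ reshuffled epochs, records which pairs were matched, and finds the cheapest perfect matching among those pairs. We call this \emph{stitching}. In this model, $r$ stitched epochs at batch size $n$ are as good, up to a constant, as batch size $nr$. In particular, the budget at which \textsc{bhot} loses a factor $k^{p/d}$ suffices for a constant-factor bound.

The difficulty is that stitching discards all but $n$ of the $n^2$ pairs in each problem. The pairs useful for the full problem are much closer than typical mini-batch partners, and a mini-batch solver can profit from separating them, by using one point to receive mass and the other to pass it on. We prove that a sufficiently close pair is nevertheless matched with a probability that stays bounded below as $n$ grows.

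Finally, some assumption on the data is necessary. We give metric datasets whose OT costs range from nearly zero to a constant, but whose primal and dual solutions coincide on exponentially many random mini-batches. This happens even when each batch contains half of the data.

\section{Related Work}

\paragraph{Mini-batch OT.} Averages of mini-batch values and plans were analyzed by \citet{sommerfeld} and \citet{fatras}. \citet{boite} and \citet{jeon} obtain rates for the expected mini-batch plan in the semidiscrete case. The bias of these averages depends on the batch size and does not decrease with the number of problems solved. \citet{nguyen} and \citet{alvarez} optimize a coupling between batches. The approximation guarantees of the latter are relative to \textsc{bhot}, whereas ours are relative to the full problem. Other methods let earlier solutions determine the contents of later sub-problems \citep{davtyan,halmos}. They fall outside our lower bounds.

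\paragraph{Unions of sampled matchings.} Solving matching problems on random subgraphs and re-solving on the union is a known sparsification idea. It gives coresets for maximum matching \citep{assadi} and algorithms for stochastic matching \citep{behnezhad}. Those guarantees allow a fraction of the points to be lost, which is too costly for a vanishing transport cost. Our worst-case example is in the spirit of the obstruction to maximum-matching coresets in \citet{edcs}.

\paragraph{Random Euclidean matching.} The order of the full cost for $d\ge3$ is classical \citep{akt,talagrand}. The closest precedent for our rate is due to \citet{frieze}, who study travelling salesman tours when each edge is available independently with a given probability. Our edges are selected by an optimizer, so they depend on the points and on each other. For independent costs, \citet{aldous} computed the limiting probability that a cheap edge is used. Theorem~\ref{thm:close} is a Euclidean lower bound of this kind. For $p>1$ its proof uses local modification of a point process, a technique applied to minimal matchings by \citet{holroyd}.

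\section{Bounding Optimal Transport from Mini-Batches}

\subsection{Blocks, pools and budgets}

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ be points in a space with metric $\rho$, where $N=nk$. Write $[N]=\{1,\dots,N\}$. The full problem has value
\[
\OT=\min_{\pi}\frac1N\sum_{i=1}^N\rho(X_i,Y_{\pi(i)})^p,
\]
where $\pi$ ranges over permutations. A \emph{block} is a pair $(S,T)$ of $n$-element subsets of $[N]$. It defines the mini-batch problem between $(X_i)_{i\in S}$ and $(Y_j)_{j\in T}$, whose value is normalized by $1/n$. A \emph{pool} is a list of $K$ blocks chosen independently of the data.

A method with budget $B\le K$ selects $B$ blocks from the pool and reports a number $U$. The selection may depend on the data in any way. We call $U$ a \emph{certified upper bound} if $U\ge\OT$ for every metric that agrees with $\rho$ on all pairs $(X_i,Y_j)$ in the selected blocks. The cost of any feasible plan supported on these blocks is certified. This includes all the unregularized upper bounds of \citet{alvarez}, whose pool consists of the $k^2$ blocks of a fixed partition.

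\subsection{The random matching model}

\begin{assumption}\label{ass}
The $2N$ points are independent and uniform on $\R^d/\mathbb Z^d$, $\rho$ is the Euclidean distance on this torus, $d\ge3$, and $1\le p<d$.
\end{assumption}

This covers the linear and quadratic costs in every dimension $d\ge3$. We write $\omega$ for the volume of the unit ball of $\R^d$. The letters $c,C$ denote positive constants that depend only on $d$ and $p$ and may change from line to line. The same convention applies to $O(\cdot)$ and $\Theta(\cdot)$.

\section{Limits on Certified Upper Bounds}

With budget $rk$, a typical point is compared with at most $nr$ others. Our first result turns this observation into a lower bound that also allows the blocks to be selected after seeing the data.

\begin{theorem}[Budget lower bound]\label{thm:lower}
Under Assumption~\ref{ass}, the following hold for every pool of $K$ blocks.
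\begin{enumerate}
\item If $B=rk$ and $r\log(K/B)\le n/4$, then every certified upper bound satisfies
\[
\E U\ge\tfrac12(8\omega nr)^{-p/d}.
\]
\item If $\log K\le n/4$, then every convex combination of block values, even with data-dependent weights, has expectation at least $\tfrac12(8\omega n)^{-p/d}$.
\end{enumerate}
\end{theorem}

The condition in the first part is automatic when the blocks are chosen in advance, since then $K=B$. For a fixed partition it holds at every budget if $k\le n/2$, because $r\log(k/r)\le k/e$. The second part applies to \textsc{bhot} and its budget-constrained variants when $\log k\le n/8$.

\section{Optimal Upper Bounds via Stitching}

\subsection{The stitched bound}

A coupling of batches gives the same weight to all pairs in a mini-batch plan. Algorithm~\ref{alg} is free to use some pairs of a plan and discard the others. Each epoch contributes a perfect matching, so its final problem is always feasible. The output $\ST_r$ is a certified upper bound with budget $rk$, and is never larger than the naive average of any of its epochs.

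\begin{algorithm}[t]
\caption{Stitched OT Upper Bound}\label{alg}
\KwIn{Two datasets of $N=nk$ points; batch size $n$; number of epochs $r$}
$H\gets\emptyset$\;
\For{$e=1,\dots,r$}{
Draw independent uniform partitions $(S_1,\dots,S_k)$ and $(T_1,\dots,T_k)$ of $[N]$ into sets of size $n$\;
$M_e\gets$ union of optimal matchings of the blocks $(S_1,T_1),\dots,(S_k,T_k)$\;
$H\gets H\cup M_e$\;
}
\Return{$\ST_r=\frac1N\times$ (minimum cost of a perfect matching contained in $H$)}
\end{algorithm}

\begin{theorem}[Stitching guarantee]\label{thm:upper}
Under Assumption~\ref{ass}, if $C\log(2N)\le r\le k$, then
\[
\E\,\ST_r\le C(nr)^{-p/d}.
\]
\end{theorem}

\begin{corollary}[Optimal trade-off]\label{cor:front}
Under Assumption~\ref{ass}, let $Ck\log(2n)\le B\le k^2$. Among certified upper bounds that use $B$ blocks chosen independently of the data,
\[
\inf_U\frac{\E U}{\E\,\OT}=\Theta\bigl((k^2/B)^{p/d}\bigr).
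\]
This order is attained using only the optimal matchings of the blocks and the costs of their edges.
\end{corollary}

\begin{proof}
Let $r=\lfloor B/k\rfloor$ and write $k$ as a sum of integers $k_g\in[r,2r)$. Split both datasets by index into groups of sizes $nk_g$. Run Algorithm~\ref{alg} on each pair of corresponding groups, and average the outputs with weights $k_g/k$. Theorem~\ref{thm:upper} applies to each group, since $r\ge C'\log(2n)$ implies $r\ge C\log(4nr)$ for large $C'$. Theorem~\ref{thm:lower} gives the matching lower bound. Finally, $\E\,\OT=\Theta(N^{-p/d})$, by Lemma~\ref{lem:ref} and by Theorem~\ref{thm:lower} applied to all $k^2$ blocks of a partition.
\end{proof}

\subsection{Why mini-batch plans contain the useful pairs}

Let $q_n(x,y)$ be the probability that $x$ is matched to $y$ in a problem made of these two points and $n-1$ independent uniform points on each side. Up to the factor $n$, this is the density of the expected mini-batch plan. The main step toward Theorem~\ref{thm:upper} is the following estimate.

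\begin{theorem}[Close pairs are matched]\label{thm:close}
On the torus, with $d\ge3$ and $1\le p<d$, there are $\eps,\kappa\in(0,1)$ depending only on $d,p$ such that for all $n\ge1$,
\[
\rho(x,y)\le\eps n^{-1/d}\quad\Longrightarrow\quad q_n(x,y)\ge\kappa .
\]
\end{theorem}

For $p=1$, we study the set of positions of $y$ that are matched to $x$. If it misses a point very near $x$, then it is typically thin, whereas symmetry forces its expected volume to be large. For $p>1$, we surround the pair with a spherical shell of other close pairs. Mass crossing the region is then cheaper to route along the shell, so the central pair is left matched. A shell with a bounded number of points suffices, and such a shell occurs with probability bounded below.

If the constants may depend on $n$, the argument also applies to distinct distributions.

\begin{corollary}[Distinct marginals, fixed batch size]\label{cor:brenier}
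Let $d\ge3$, let $\alpha$ be uniform on $[0,1]^d$, and let $\beta=(\nabla\varphi)_\sharp\alpha$, where $\varphi\in C^2(\R^d)$ has Hessian between two positive multiples of the identity. For independent samples from $\alpha$ and $\beta$ and the squared Euclidean cost, there is $C_*=C_*(n,d,\varphi)$ such that $\E[\ST_r-\OT]\le C_*r^{-2/d}$ whenever $C_*\log(2N)\le r\le k$.
\end{corollary}

\subsection{Complexity of stitching}

The budget counts mini-batch solves and does not charge for aggregation. Our aggregation step is larger than the $k\times k$ problem of \textsc{bhot}. It is a sparse assignment problem with at most $nB$ edges, compared with the $n^2B$ costs evaluated in the blocks. With the grouping of Corollary~\ref{cor:front}, it splits into problems with fewer than $2nr^2$ edges each. Raising the batch size to $nr$ gives the same rate with the same number of cost evaluations, but requires dense problems with $n^2r^2$ entries.

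\section{Limits for Worst-Case Data}

\citet{alvarez} also construct lower bounds from mini-batch potentials, and leave open how best to choose among those potentials. The next example limits all such choices, as well as all ways of combining primal solutions. By the \emph{solution data} of a block we mean its value, all its optimal plans, the costs on their supports, and all its optimal dual potentials.

\begin{theorem}[Indistinguishable datasets]\label{thm:worst}
Let $p=1$, $k\ge2$ and $1/N\le\eta\le1/8$. There are a number $\theta\ge\frac{k-1}{2k-1}-2\eta$, metrics $(\rho_\delta)_{0<\delta\le2}$ of diameter $2$ on one finite set, and two datasets in that set, with the following properties. Order each dataset independently and uniformly at random.
\begin{enumerate}
\item Under $\rho_\delta$ the full cost is $\OT=\theta\delta$.
\item For any pool of $K$ blocks, with probability at least $1-2Ke^{-\eta^2n/2}$, the solution data of every block are the same for all $\delta$.
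\item Naive averaging has expectation at most $2\theta+8\eta+4e^{-\eta^2n/2}$.
\end{enumerate}
\end{theorem}

Consider a rule that sees only solution data and is valid for all metric datasets. On the event in the second part, its upper bound must be at least $2\theta$, although the true cost may be arbitrarily small. Its lower bound must be at most $0$, although the true cost may be $2\theta$. If $n\to\infty$ and $\log K=o(n)$, we can let $\eta\to0$ slowly. The expected gain of any such rule over naive averaging is then at most $o(1)$ on these data.

\section{Discussion}

In the random matching model, the solutions of random mini-batch problems contain much better plans than a coupling of batches can extract. For $B\ge Ck\log(2n)$, they certify bounds of the same order as the entire cost blocks would. On worst-case metric data they can be almost uninformative.

Three questions remain open. For $k\le B\le Ck\log(2n)$, naive averaging and Theorem~\ref{thm:lower} determine the optimal trade-off only within a factor $O(\log^{p/d}(2n))$. Our upper bound uses reshuffling, and we have not proved it for a single fixed partition. Lastly, our constants are uniform in $n$ only under Assumption~\ref{ass}, where translation invariance controls the matching near every location.

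\begin{thebibliography}{99}\small
\bibitem[Ajtai et~al.(1984)]{akt} M.~Ajtai, J.~Koml\'os, G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 1984.
\bibitem[Aldous(2001)]{aldous} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures \& Algorithms}, 2001.
\bibitem[Alvarez-Melis et~al.(2022)]{alvarez} D.~Alvarez-Melis, N.~Fusi, L.~Mackey, T.~Wagner. Budget-constrained bounds for mini-batch estimation of optimal transport. arXiv:2210.13630, 2022.
\bibitem[Assadi et~al.(2019)]{edcs} S.~Assadi, M.~Bateni, A.~Bernstein, V.~Mirrokni, C.~Stein. Coresets meet EDCS: algorithms for matching and vertex cover on massive graphs. \emph{SODA}, 2019.
\bibitem[Assadi and Khanna(2017)]{assadi} S.~Assadi, S.~Khanna. Randomized composable coresets for matching and vertex cover. \emph{SPAA}, 2017.
\bibitem[Behnezhad et~al.(2020)]{behnezhad} S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi. Stochastic matching with few queries: $(1-\eps)$ approximation. \emph{STOC}, 2020.
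\bibitem[Bo\"it\'e et~al.(2026)]{boite} S.~Bo\"it\'e, J.~Delon, K.~Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
\bibitem[Davtyan et~al.(2025)]{davtyan} A.~Davtyan, L.~Dadi, V.~Cevher, P.~Favaro. Faster inference of flow-based generative models via improved data-noise coupling. \emph{ICLR}, 2025.
\bibitem[Fatras et~al.(2020)]{fatras} K.~Fatras, Y.~Zine, R.~Flamary, R.~Gribonval, N.~Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. \emph{AISTATS}, 2020.
\bibitem[Frieze and Pegden(2014)]{frieze} A.~Frieze, W.~Pegden. Traveling in randomly embedded random graphs. arXiv:1411.6596, 2014.
\bibitem[Halmos et~al.(2025)]{halmos} P.~Halmos, J.~Gold, X.~Liu, B.~Raphael. Hierarchical refinement: optimal transport to infinity and beyond. \emph{ICML}, 2025.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.~Amer.\ Statist.\ Assoc.}, 1963.
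\bibitem[Holroyd et~al.(2022)]{holroyd} A.~Holroyd, S.~Janson, J.~W\"astlund. Minimal matchings of point processes. \emph{Probab.\ Theory Related Fields}, 2022.
\bibitem[Jeon(2026)]{jeon} J.~Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
\bibitem[Motwani(1994)]{motwani} R.~Motwani. Average-case analysis of algorithms for matchings and related problems. \emph{J.~ACM}, 1994.
\bibitem[Nguyen et~al.(2022)]{nguyen} K.~Nguyen et al. On transportation of mini-batches: a hierarchical approach. \emph{ICML}, 2022.
\bibitem[Sommerfeld et~al.(2019)]{sommerfeld} M.~Sommerfeld, J.~Schrieber, Y.~Zemel, A.~Munk. Optimal transport: fast probabilistic approximation with exact solvers. \emph{JMLR}, 2019.
\bibitem[Talagrand(1994)]{talagrand} M.~Talagrand. The transportation cost from the uniform measure to the empirical measure in dimension $\ge3$. \emph{Ann.\ Probab.}, 1994.
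\bibitem[Tropp(2012)]{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 2012.
\end{thebibliography}

\appendix
\section{Proofs}

Under Assumption~\ref{ass}, optimal matchings are almost surely unique. Indeed, the cost difference of two distinct matchings is a piecewise analytic, nowhere locally constant function of any point whose two partners differ. Below, the cost of a matching means the unnormalized sum over its edges.

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\ell=(8\omega nr)^{-1/d}$. For a block $b=(S,T)$, let $Z_b$ count the $i\in S$ such that $\rho(X_i,Y_j)\le\ell$ for some $j\in T$. Given the pool and the $Y$-points, $Z_b$ is binomial with $n$ trials and success probability at most $n\omega\ell^d=1/(8r)$. Hence $\E e^{Z_b}\le e^{n/(4r)}$. By Jensen's inequality,
\[
\E\frac1B\sum_{b\text{ selected}}Z_b
\le\log\Bigl(\frac1B\,\E\sum_{b\text{ in pool}}e^{Z_b}\Bigr)
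\le\log\frac KB+\frac n{4r}\le\frac n{2r}.
\]
In expectation, at most $Bn/(2r)=N/2$ points $X_i$ are therefore counted by a selected block.

Form the graph of all pairs in the selected blocks, with edge lengths given by $\rho$. Let $\rho'$ be its shortest-path metric, truncated at $\max(\ell,\sqrt d)$. By the triangle inequality, $\rho'$ agrees with $\rho$ on these pairs. An uncounted $X_i$ is at $\rho'$-distance at least $\ell$ from every $Y_j$. Since $U$ bounds the OT cost under $\rho'$, we obtain $\E U\ge\ell^p/2$.

For the second part, take $r=1$ in the definition of $\ell$. Then $\E\max_bZ_b\le\log K+n/4\le n/2$, and every block has value at least $\ell^p(1-\max_bZ_b/n)$. \qed

\subsection{A reference matching}

Estimates of the following kind are known \citep{talagrand}. We prove the form we need using the box construction of \citet{akt}.

\begin{lemma}\label{lem:ref}
Let $d\ge3$. For two independent uniform samples of size $N$ in $[0,1)^d$, there is a permutation $\pi$ such that the lengths $\Delta_i=\|X_i-Y_{\pi(i)}\|$ satisfy
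\[
\E\sum_i\Delta_i^p\le CN^{1-p/d},\qquad \Prob\bigl(\max_i\Delta_i>s\bigr)\le CNe^{-cNs^d}\quad(s>0).
\]
\end{lemma}

\begin{proof}
Let $\alpha_N$ be the empirical measure of the $X$-points. Halve the cube recursively, cycling through the coordinates. To each occupied dyadic box $Q$ assign a box $Q'$ of volume $\alpha_N(Q)$, as follows. The cube is assigned to itself. When $Q$ is halved, cut $Q'$ in the same coordinate, in proportion to the masses of the two halves. Each $X_i$ is eventually alone in its dyadic box and receives a box $V_i$ of volume $1/N$. These boxes tile the cube. Put $D_i=\sup_{z\in V_i}\|z-X_i\|$.

Condition on $X_i$, and let $Q_j$ be its dyadic box after $j$ halvings. Fix $J$ with $t=N2^{-J}\ge8$, and put $\delta_j=\frac14 2^{-0.4(J-j)}$. The number of points in $Q_j$ is $1+\mathrm{Bin}(N-1,2^{-j})$. By Chernoff's bound, $|2^j\alpha_N(Q_j)-1|\le\delta_j$ for all $j\le J$, except with probability at most
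\[
\sum_{j\le J}2\exp\bigl(-ct2^{0.2(J-j)}\bigr)\le Ce^{-ct}.
\]
On this event the cut at depth $j<J$ has proportion $\frac12+O(\delta_j)$. Since the $\delta_j$ grow geometrically, each side of $Q_j'$ is $1+O(\delta_j)$ times the corresponding side of $Q_j$. Each cut thus changes the offset between their lower corners by $O(2^{-j/d}\delta_j)$. As $0.4>1/d$, these changes sum to $O(2^{-J/d})$. Since $V_i\subseteq Q_J'$, we get $D_i\le C2^{-J/d}$.

Taking the least $J$ with $C2^{-J/d}\le s$ gives $\Prob(D_i>s)\le Ce^{-cNs^d}$; this bound is trivial if $t<8$ or $s>\sqrt d$. Construct $\tilde V_j$ and $\tilde D_j$ in the same way from the $Y$-points. The matrix $N\vol(V_i\cap\tilde V_j)$ is doubly stochastic, so its support contains a permutation $\pi$. Then $\Delta_i\le D_i+\tilde D_{\pi(i)}$, and both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:close}}\label{sec:close}

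Rescale the torus to have side $\Lambda=n^{1/d}$, and translate so that $x=0$. Identify each point $z$ with a shortest representative in $\R^d$, and write $|z|=\rho(z,0)$. We must treat all $y$ with $|y|\le\eps$.

Any fixed $n$ is easy. Choose $n$ distinct sites, one of them $0$, and let $\eps$ be less than a quarter of their minimum distance. With positive probability, each nonzero site has one $X$-point and one $Y$-point within distance $\eps$. The optimal matching then pairs the points at each site. We may therefore assume that $n$ exceeds a constant depending on $d,p$.

Consider $n'\in[n/2,n]$ uniform points on each side, and let $L_1$ be the length of the optimal edge at $X_1$. It depends only on the positions relative to $X_1$. Translation invariance and Lemma~\ref{lem:ref} therefore give
\begin{equation}\label{eq:tight}
L_1\text{ is independent of }X_1,\qquad \E L_1^p\le C_0 .
\end{equation}

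\subsubsection{Linear cost}

Let $p=1$. Denote the other points by $x_i,y_j$. Let $F$ be their optimal matching cost, and $F_{ij}$ the optimal cost after deleting $x_i$ and $y_j$. Define
\[
G(v)=\min_{i,j}\bigl\{\rho(x_i,v)+|y_j|+F_{ij}\bigr\}-F-|v|.
\]
If the last $Y$-point is placed at $v$, then $(0,v)$ belongs to some optimal matching exactly when $G(v)\ge0$. It belongs to all of them when $G(v)>0$. As $G$ is $2$-Lipschitz, it suffices to bound $\Prob(G(0)>2\eps)$ from below.

Let $R=2C_0$ and $V=\{v:|v|\le R,\ G(v)\ge0\}$. The $n$ points $Y_j$ are exchangeable and each has density $1/n$. So \eqref{eq:tight} gives
\[
\E\,\vol(V)=\Prob(L_1\le R)\ge\tfrac12 .
\]
Choose $a>0$ with $\omega a^d\cdot\omega R^d=1/8$. The probability that some $|x_i|<a$ is at most $\omega a^d$.

Suppose that all $|x_i|\ge a$ and that $G(0)\le2\eps$. Let $(i,j)$ attain the minimum in $G(0)$, and put $u=x_i/|x_i|$. Every $v\in V$ satisfies
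\[
0\le G(v)\le\rho(x_i,v)-|x_i|-|v|+2\eps\le\|au-v\|-a-|v|+2\eps .
\]
Consider the set of $v\in\R^d$ of norm at most $R$ for which the last expression is nonnegative. Its volume does not depend on $u$, and the set decreases to a line segment as $\eps\downarrow0$. Fix $\eps$ so that its volume is at most $1/8$. Then
\[
\tfrac12\le\E\,\vol(V)\le\tfrac18+\tfrac18+\omega R^d\,\Prob(G(0)>2\eps),
\]
which proves the claim.

\subsubsection{Strictly convex cost}

Let $1<p<d$.

\paragraph{Step 1: The surrounding configuration.}
Let $\xi$ consist of $n'\in[n/2,n]$ uniform points on each side. Let $M_0$ be its optimal matching and $F$ its cost. Let $f,g$ be optimal potentials, so that $f(z)+g(z')\le\rho(z,z')^p$, with equality on $M_0$. We claim that there are $a\in(0,1/4)$ and an integer $\mu$, depending only on $d,p$, such that with probability at least $1/2$:
\begin{enumerate}
\item[(a)] no point of $\xi$ is within distance $2a$ of $0$;
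\item[(b)] for all sets $A$ of $X$-points and $A'$ of $Y$-points of $\xi$ with $|A|=|A'|\ge\mu$,
\[
\sum_{z\in A\cup A'}(|z|-1)_+^p-\sum_{z\in A}f(z)-\sum_{z\in A'}g(z)>1 .
\]
\end{enumerate}

Fix a ball of radius $s\in[1,\Lambda/2]$. Let $Z$ count the $X$-points in the concentric ball of radius $s/2$, and let $Z'$ count those among them whose edge is longer than $s/2$. Then $Z$ is binomial with mean $\nu\ge cs^d$, and $\E Z'\le C\nu s^{-p}$ by \eqref{eq:tight}. If no edge of $M_0$ has both endpoints in the ball, then $Z=Z'$. This has probability at most
\[
\Prob(Z\le\nu/2)+\Prob(Z'\ge\nu/2)\le4/\nu+Cs^{-p}\le Cs^{-p}.
\]

Since $p>1$, we can fix an integer $\tau\ge d$ with $(\tau+1)(8/\tau)^p\le1/2$. Let $R\ge2\tau$ be a constant; we may assume $\Lambda\ge R$. Let $L$ range over those of $R,2R,4R,\dots$ that are at most $\sqrt d\,\Lambda$. For each $L$, apply the preceding estimate with $s=L/(2\tau)$ at the points of an $s$-net of $\{|z|\le L\}$ of bounded size. The failure probabilities sum to at most $CR^{-p}$. For large $R$, the following therefore holds with probability at least $5/6$: for every such $L$, every ball of radius $L/\tau$ centered in $\{|z|\le L\}$ contains both endpoints of an edge of $M_0$.

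Assume this event. Take an $X$-point $z$ and a $Y$-point $z'$ of $\xi$, and the least listed $L\ge\max(|z|,|z'|)$. Thus $L\le\max(R,2|z|,2|z'|)$. Cut the segment from $z$ to $z'$ into $\tau$ equal pieces, and choose an edge $(x_t,y_t)\in M_0$ within $L/\tau$ of the midpoint of the $t$-th piece. Sum the dual constraints for $(z,y_1),(x_1,y_2),\dots,(x_\tau,z')$. Since $f(x_t)+g(y_t)\ge0$, we obtain
\[
f(z)+g(z')\le(\tau+1)(4L/\tau)^p\le\tfrac12\bigl(R^p+|z|^p+|z'|^p\bigr).
\]
The left side of (b) is thus at least $\sum_{z\in A\cup A'}\psi(|z|)$, where $\psi(t)=(t-1)_+^p-t^p/2-R^p/4$. There are constants $C',R'$ with $\psi(t)\ge1-C'\mathbf 1_{t\le R'}$. By Markov's inequality, with probability at least $5/6$, at most $12\omega (R')^d$ points of $\xi$ lie within $R'$ of $0$. Then (b) holds for a large constant $\mu$. Finally, (a) holds with probability at least $5/6$ for small $a$. This proves the claim.

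\paragraph{Step 2: Adding a shell.}
Using $p>1$ again, choose $0<h\le a/4$ with
\begin{equation}\label{eq:h}
(\pi a/h+1)(4h)^p\le(a/2)^p .
\end{equation}
Let $W$ be a finite $h$-net of the sphere $\{|z|=a\}$. Call the elements of $W\cup\{0\}$ \emph{sites}, and let $h_0$ be their minimum distance. Put $m=\mu|W|$. Choose $0<\eps<\min(h,h_0)/4$ with $(m+1)(2\eps)^p\le1$.

Consider the following event for the $n-1$ random points on each side. Exactly $\mu$ points of each side lie within $\eps$ of each $w\in W$, and the remaining $n'=n-1-m$ points of each side form a configuration $\xi$ satisfying (a) and (b). By (a), different choices of labels for the shell give disjoint events. So for large $n$ this event has probability at least
\[
\frac12\left[\binom{n-1}{m}\Bigl(\frac{\omega\eps^d}{n}\Bigr)^m\right]^2\ge\kappa>0 .
\]
We show that on this event every optimal matching $M$ contains $(0,y)$.

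\paragraph{Step 3: Every shell site keeps an edge.}
The points attached to sites, including $0$ and $y$, lie in the unit ball. Let $A$ and $A'$ be the $X$-points and $Y$-points of $\xi$ that $M$ matches to them. Then $|A|=|A'|$. Using $M_0$ on $\xi$ and matching within sites costs at most $F+1$. By dual feasibility on the edges of $M$ inside $\xi$,
\[
F+1\ge\operatorname{cost}(M)\ge F-\sum_Af-\sum_{A'}g+\sum_{z\in A\cup A'}(|z|-1)_+^p .
\]
Property (b) now gives $|A|<\mu$.

Form a directed multigraph with one vertex for each site and one for $\xi$. Each edge of $M$ between different vertices gives an arc from its $X$-end to its $Y$-end. In-degrees equal out-degrees, so the arcs decompose into simple cycles. Every cycle passes through $\xi$. Otherwise, rematching within sites would replace edges of length at least $h_0-2\eps$ by edges of length at most $2\eps$, lowering the cost. There are therefore $|A|<\mu$ cycles, and each site has out-degree less than $\mu$. It follows that for each $w\in W$, some edge $(x_w,y_w)\in M$ has both endpoints within $\eps$ of $w$.

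\paragraph{Step 4: Rerouting along the shell.}
Suppose that $M$ contains two different edges $(x',y)$ and $(0,y')$. Then $|x'|,|y'|\ge a-\eps$. Follow a shortest arc on the sphere from $ax'/|x'|$ to $ay'/|y'|$ in steps of length at most $h$, round to $W$, and erase loops. This gives distinct sites $w_1,\dots,w_t$ with $t-1\le\pi a/h+1$. Consecutive sites are within $3h$, and $w_1,w_t$ are within $h$ of the respective ends of the arc.

Remove $(x',y)$, $(0,y')$ and the edges $(x_{w_i},y_{w_i})$ from $M$. Insert
\[
(0,y),\quad(x',y_{w_1}),\quad(x_{w_1},y_{w_2}),\ \dots,\ (x_{w_{t-1}},y_{w_t}),\quad(x_{w_t},y').
\]
We have $\rho(x',y)\ge|x'|-\eps$ and $\rho(x',y_{w_1})\le|x'|-a+h+3\eps$. The edge at $x'$ thus becomes shorter by at least $a-h-4\eps\ge a/2$, which saves at least $(a/2)^p$. The same holds at $y'$. By \eqref{eq:h}, the other new edges cost at most $(a/2)^p+\eps^p<2(a/2)^p$ in total. This contradicts the optimality of $M$. \qed

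\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We exhibit a cheap perfect matching inside $H$. Given the data, the epochs $M_1,\dots,M_r$ are independent and identically distributed. We will not need any independence among the edges of one epoch.

\subsubsection{Step 1: Regularity of the data}

Let $P_{ij}=\Prob((i,j)\in M_1\mid\text{data})$. The indices $i,j$ share a block with probability $1/k$. So $kP_{ij}$ is the fraction of the blocks containing both in which they are matched. Given $X_i$ and $Y_j$, this is a two-sample $U$-statistic with mean $q_n(X_i,Y_j)$. Its kernel takes values in $[0,1]$ and uses $n-1$ of the $N-1$ other points on each side. For $n\ge2$, the inequality of \citet[Section~5]{hoeffding} bounds the probability of a downward deviation $t$ by
\[
\exp\Bigl(-2\Bigl\lfloor\frac{N-1}{n-1}\Bigr\rfloor t^2\Bigr)\le e^{-2kt^2}.
\]
For $n=1$ we have $kP_{ij}=1$. By Theorem~\ref{thm:close}, except with probability $N^2e^{-\kappa^2k/2}$, every pair at distance at most $\eps n^{-1/d}$ has $P_{ij}\ge\lambda:=\kappa/(2k)$.

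Relabel the $Y$-points so that the permutation of Lemma~\ref{lem:ref} is the identity. Partition the torus into \emph{cells}, which are cubes of side $\ell=1/\lceil2\sqrt d\,n^{1/d}/\eps\rceil$. For any cube $Q$ put $I_Q=\{i:X_i\in Q\}$, and assign both $X_i$ and $Y_i$ to $Q$ when $i\in I_Q$. Every cube is then assigned equally many points from the two sides.

Except with probability $CNe^{-ck}$, we have $\max_i\Delta_i\le\eps n^{-1/d}/2$. In that case $\rho(X_i,Y_j)\le\sqrt d\,\ell+\Delta_j\le\eps n^{-1/d}$ whenever $i,j$ are assigned to the same cell. We also apply Chernoff's bound to the cell counts. Altogether, except with probability $CN^2e^{-ck}$, every cell $Q$ satisfies
\begin{equation}\label{eq:reg}
|I_Q|\ge ck,\qquad P_{ij}\ge\lambda\quad\text{for all }i,j\in I_Q .
\end{equation}
In Steps 2 and 3 we condition on data satisfying \eqref{eq:reg}. We give the edge between $X_i$ and $Y_j$ the \emph{weight} $\rho(X_i,X_j)^p$.

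\subsubsection{Step 2: Greedy matching across scales}

Put $J=\lfloor d^{-1}\log_2r\rfloor$ and $\gamma=(d-p)/2$. For $0\le j\le J$, subdivide the cells into cubes of side $\ell_j=2^{j-J}\ell$. Note that $\ell_0=\Theta((nr)^{-1/d})$. Allocate
\[
r_j=\bigl\lceil\tfrac14(1-2^{-\gamma})2^{-\gamma j}r\bigr\rceil
\]
fresh epochs to level $j$. Their total is at most $r/4+J+1\le r/2$, since $r$ exceeds a large constant.

Start from the empty matching and process the levels in increasing order. In each epoch $e$ of level $j$, add every edge of $M_e$ whose endpoints are both free and are assigned to the same cube of side $\ell_j$. These edges do not conflict, because $M_e$ is a matching. Each cube of the current level has the same number $u$ of free points on both sides. By \eqref{eq:reg}, one epoch lowers $u$ by at least $\lambda u^2$ in conditional expectation. By Jensen's inequality, the mean $a_t$ of $u$ after $t$ epochs of this level satisfies $a_{t+1}\le a_t-\lambda a_t^2$. While the means are positive this gives $1/a_{t+1}\ge1/a_t+\lambda$, so $a_t\le1/(\lambda t)$.

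The total number $U_j$ of free $X$-points after level $j$ therefore satisfies
\begin{equation}\label{eq:free}
\E U_j\le\frac{\ell_j^{-d}}{\lambda r_j}\le CN2^{-(p+\gamma)j}.
\end{equation}
Level $j$ adds at most $U_{j-1}$ edges, where $U_{-1}=N$, and each has weight at most $C\ell_j^p$. The expected total weight is at most $CN\ell_0^p\sum_j2^{-\gamma j}\le CN\ell_0^p$.

\subsubsection{Step 3: Completing the matching}

We use the remaining epochs, of which there are at least $r/2$, to build an expander in each cell. We then augment along short paths, as in \citet{motwani}.

Fix a cell $Q$ and let $m=|I_Q|$. For each remaining epoch define the matrix
\[
(A_e)_{ij}=\frac{\mathbf 1[(i,j)\in M_e]}{mP_{ij}},\qquad i,j\in I_Q .
\]
Its mean is $\frac1m\mathbf 1\mathbf 1^\top$. Each row and column has at most one nonzero entry, which is at most $1/(m\lambda)\le C$. Hence its operator norm is at most $C$. Let $\bar A$ be the average of these matrices.

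By the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}, an average of $s$ independent centered $m\times m$ matrices of norm at most $L$ has norm above $t\le L$ with probability at most $2m\exp(-3st^2/(8L^2))$. We apply this to $\bar A$, and Hoeffding's inequality to its row and column sums. Except with probability $CNe^{-cr}$, in every cell we have $\|\bar A-\frac1m\mathbf 1\mathbf 1^\top\|\le0.1$, and all row and column sums are at least $0.9$.

Assume this event. Let $S$ be a nonempty set of points on either side of the cell, and let $\Gamma$ be its neighborhood in the support graph of $\bar A$. Summing the entries incident to $S$ gives
\[
0.9|S|\le\frac{|S||\Gamma|}{m}+0.1\sqrt{|S||\Gamma|}.
\]
Thus either $|\Gamma|>m/2$ or $|\Gamma|\ge16|S|$.

Suppose that the cell has $u\ge1$ free points on each side. Direct the edges of the support graph from $X$ to $Y$, and those of the current matching from $Y$ to $X$. Search forward from the free $X$-points. By expansion, within $O(1+\log(m/u))$ steps the search reaches either a free $Y$-point or more than $m/2$ of the $X$-points. Likewise, a backward search from the free $Y$-points reaches either a free $X$-point or more than $m/2$ of the $X$-points. In every case there is a directed path of length $O(1+\log(m/u))$ from a free $X$-point to a free $Y$-point. A shortest such path is augmenting.

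Augment until the cell is perfectly matched. Let $u_Q$ be its number of free $X$-points after Step 2, and put $\sigma=p/(p+\gamma)\in(0,1)$. The number of edges inserted is at most
\[
C\sum_{u=1}^{u_Q}\bigl(1+\log(m/u)\bigr)\le Cm^{1-\sigma}u_Q^{\sigma}.
\]
By H\"older's inequality, the sum over cells is at most $CN^{1-\sigma}U_J^\sigma$. By Jensen's inequality and \eqref{eq:free}, this has expectation at most $CN2^{-pJ}$. Each inserted edge has weight at most $C\ell^p$. The completion therefore contributes at most $CN\ell_0^p$ to the expected weight.

\subsubsection{Step 4: The total cost}

Every edge satisfies $\rho(X_i,Y_j)^p\le2^{p-1}\bigl(\rho(X_i,X_j)^p+\Delta_j^p\bigr)$, and a perfect matching uses each $j$ once. On the exceptional events of Steps 1 and 3 we use $\ST_r\le C$. Lemma~\ref{lem:ref} now gives
\[
\E\,\ST_r\le C\ell_0^p+CN^{-p/d}+CN^2e^{-cr}\le C(nr)^{-p/d},
\]
because $C\log(2N)\le r\le k$. \qed

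\subsection{Proof of Corollary~\ref{cor:brenier}}

Write $Y_j=\nabla\varphi(Z_j)$ with $Z_j$ uniform on the cube. The function
\[
D(x,z)=2\bigl(\varphi(x)-\varphi(z)-\langle\nabla\varphi(z),x-z\rangle\bigr)
\]
lies between two positive multiples of $\|x-z\|^2$. It differs from $\|x-\nabla\varphi(z)\|^2$ by a function of $x$ plus a function of $z$. Replacing the cost by $D$ therefore changes neither the optimal matchings nor $\ST_r-\OT$. For the cost $D$ we have $\OT\ge0$, so it suffices to bound $\E\,\ST_r$.

The fixed-$n$ argument at the start of Section~\ref{sec:close} applies to $D$. Given $x$, choose $n-1$ further sites in the cube so that all $n$ sites are separated by a distance depending only on $n$ and $d$. For small $\eps$, every cost between points within $\eps$ of one site is smaller than every cost between such points at different sites. This proves the conclusion of Theorem~\ref{thm:close} for $D$, with constants depending on $n,d,\varphi$. Section~\ref{sec:upper} now applies to the samples $X$ and $Z$, with the Euclidean distance and $p=2$. Together with $D(x,z)\le C_*\|x-z\|^2$, it gives the result. \qed

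\subsection{Proof of Theorem~\ref{thm:worst}}

Let $\theta_k=\frac{k-1}{2k-1}$ and $\theta=\lfloor(\theta_k-\eta)N\rfloor/N$, so that $\eta\le\theta_k-\theta\le2\eta$. Then
\begin{equation}\label{eq:theta}
(1-\theta)(1-1/k)-\theta=\tfrac{2k-1}{k}(\theta_k-\theta)\in[\tfrac32\eta,\,4\eta].
\end{equation}
The space has $(1-\theta)N$ \emph{leaves} and two \emph{hubs} $u,v$. Distinct leaves are at distance $2$, every leaf is at distance $1$ from both hubs, and $\rho_\delta(u,v)=\delta$. This is a metric for $0<\delta\le2$. Both datasets contain each leaf once. In addition, $X$ contains $\theta N$ copies of $u$, and $Y$ contains $\theta N$ copies of $v$.

Matching each leaf to itself gives $\OT\le\theta\delta$. The $1$-Lipschitz function equal to $\delta/2$ at $u$, to $-\delta/2$ at $v$, and to $0$ on the leaves shows equality.

Fix a block. Let $h_X,h_Y$ be the numbers of hub copies in its two batches, and let $s$ be the number of leaves present in both. Given the $X$-batch, $h_Y+s$ is hypergeometric with $n$ draws and success fraction $\theta+(1-h_X/n)/k$. We apply Hoeffding's inequality for sampling without replacement twice. Except with probability $2e^{-\eta^2n/2}$,
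\[
h_X/n\le\theta+\eta/2,\qquad (h_Y+s)/n\le\theta+(1-h_X/n)/k+\eta/2 .
\]
By \eqref{eq:theta}, these inequalities imply $n-h_X-h_Y-s\ge\eta n/2>0$.

Assume that this holds, and call a leaf \emph{single} if it occurs in just one of the two batches. Match the common leaves to themselves and match every hub copy to a single leaf. Then pair up the $n-h_X-h_Y-s$ single leaves that remain on each side. Take potentials equal to $1$ on single leaves and $0$ elsewhere. They are feasible and are tight on this matching. So the block has value
\begin{equation}\label{eq:value}
(2n-h_X-h_Y-2s)/n .
\end{equation}
The optimal plans are exactly the feasible plans supported on tight pairs. The pair $(u,v)$ is not tight for any $\delta>0$, and no other cost involves $\delta$. Hence these plans and the costs on their supports do not depend on $\delta$.

Now let $(f,g)$ be any optimal potentials. Take single leaves $z$ in the $X$-batch and $z'$ in the $Y$-batch, and any copies of $u$ and $v$ in the block. Each of $(u,z')$, $(z,v)$ and $(z,z')$ occurs in some optimal matching. Complementary slackness gives $f(u)+g(v)=1+1-2=0$. Thus $(f,g)$ is feasible, and hence optimal, for every $\delta$. A union bound over the pool proves the second part.

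Finally, the expression \eqref{eq:value} is always nonnegative. Its mean is $2(1-\theta)(1-1/k)$, which is at most $2\theta+8\eta$ by \eqref{eq:theta}. On the exceptional event the block has value at most $2$. This proves the third part. \qed

\end{document}
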